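# Second-Order Robustness Bounds by Linearizing One Layer at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A curvature bound for a neural network is a number that dominates the absolute eigenvalues of its input Hessian at every input. Singla and Feizi (2020) gave an explicit curvature bound for networks of any depth and used it to compute $\ell_2$ robustness certificates by convex optimization. Their proof derives a closed form for the Hessian by induction on the depth and then estimates its factors. In this paper, we prove the same theorem, with the same hypotheses and the same constant, without computing the Hessian. We replace the activations by their tangent lines, one layer at a time, starting from the output. By Taylor's inequality in one variable, each replacement costs at most one term of the bound, and the network that remains at the end is affine. The same argument gives a global bound on the linearization error with an input-dependent constant that never exceeds theirs.

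## 1. Introduction

A small, deliberately chosen change to the input of a neural network can change its prediction (Szegedy et al., 2014). A robustness certificate rules this out within a stated distance of a given input. Singla and Feizi (2020) showed that, for smooth activations, such a certificate can be found by convex optimization once the eigenvalues of the Hessian of the network are bounded. This reduction is a short duality argument. The main theorem behind their method, and the result that takes the most work, is the curvature bound for deep networks (their Theorem 4).

In this work, we give a simpler proof of that theorem. To bound the curvature at a point, it is enough to show that the network stays quadratically close to an affine function. We produce such a function by replacing every activation with its tangent line, working from the last hidden layer to the first. When a layer's turn comes, the layers before it are still those of the original network, and the layers after it are already affine. The change in the output is therefore a linear combination of scalar Taylor errors. Adding up these changes proves the theorem.

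Table 1 compares the two proofs. The two product estimates are the same in substance, and they define the constants in the statement. The saving is in the first two rows: the closed form for the Hessian, which is the longest part of the original argument, is no longer needed.

**Table 1.** The ingredients of the two proofs of Theorem 4. The symbols are defined in Section 5.

| Step | Singla and Feizi (2020) | This paper |
|---|---|---|
| Splitting into layers | Closed form for the Hessian, by induction over the Hessians of all neurons | $f-f_0=\sum_I(f_I-f_{I-1})$ |
| Second-order calculation | Matrix chain rule for second derivatives | Taylor's inequality in one variable |
| The factor $r^{(I)}$ | Norms of Jacobians | Lipschitz constants multiply |
| The factor $S^{(L,I)}$ | Entries of Jacobians | $\lvert AB\rvert\le\lvert A\rvert\lvert B\rvert$ |
| Last step | Norms of the terms of the closed form | A second difference |

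The paper contains the following:

- We prove the curvature bound at full strength (Theorem 4). The complete proof is Appendix B.4. It uses the construction in Section 5.1 and no lemmas.
- We read two more results off that proof: an input-dependent bound on the linearization error (Corollary 1) and the closed form for the Hessian (Corollary 2).
- We include the certificate, attack and two-layer theorems (Theorems 1–3), so that the whole guarantee is proved here. Their proofs are condensed versions of the original ones, and we claim no novelty for them.

Theorems 1–4 are all due to Singla and Feizi, and we keep their numbering.

## 2. Related work

Work on curvature bounds has followed two routes. The first uses an *explicit Hessian* and takes norms of its terms (Singla and Feizi, 2020; Sharifi and Fazlyab, 2024; Wei et al., 2026). The second uses *composition rules* that propagate constants through the layers (Srinivas et al., 2022; Entesari et al., 2024; Entesari and Fazlyab, 2026). Such rules can have short proofs, but they give different constants. In particular, the Euclidean rule of Entesari et al. (2024) can exceed the bound of Theorem 4 by a factor of order the square root of the width.

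Our proof is a *replacement argument* in the manner of Lindeberg (1922). Its closest relative for networks is the loop transformation of Fazlyab et al. (2023) and Sharifi and Fazlyab (2024), which splits each activation into a linear part and a residual in order to bound Lipschitz constants. Our contribution is the observation that, with tangent lines as the linear parts, this splitting proves the curvature theorem directly. Appendix A gives further comparisons and credits.

## 3. Notation

We consider a network with $L\ge2$ layers, input $a^{(0)}=x\in\mathbb R^D$, and

$$
z^{(I)}=W^{(I)}a^{(I-1)}+b^{(I)}\quad(1\le I\le L),\qquad a^{(I)}=\sigma\big(z^{(I)}\big)\quad(1\le I\le L-1).
$$

The activation $\sigma:\mathbb R\to\mathbb R$ acts on each coordinate. We write $f=z^{(L)}_i$ for one output. This includes the margin $z^{(L)}_y-z^{(L)}_t$ between a label $y$ and a target $t$, since the margin is the output of a network whose last weight matrix is the difference of rows $y$ and $t$ of $W^{(L)}$.

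The symbol $\|\cdot\|$ stands for the Euclidean norm and the associated operator norm. The matrix $|A|$ has entries $|A_{j,k}|$. Between matrices, $\le$ is the entrywise order and $\preccurlyeq$ is the semidefinite order. The identity matrix is $\mathbf I$.

Except in Corollary 1, $\sigma$ is twice differentiable; $\sigma''$ need not be continuous. Then $f$ is twice differentiable, its Hessian is symmetric, and

$$
v^T\nabla^2f(x)\,v=\lim_{\varepsilon\to0}\frac{f(x+\varepsilon v)+f(x-\varepsilon v)-2f(x)}{\varepsilon^2}. \tag{1}
$$

## 4. Using curvature in the certificate and attack problems

We first recall what a curvature bound is used for. Let $f$ be a margin, fix an input $x^{(0)}$, and put $q(x)=\frac12\|x-x^{(0)}\|^2$. Throughout this section, assume that there are constants $m<0<M$ with

$$
m\mathbf I\preccurlyeq\nabla^2f(x)\preccurlyeq M\mathbf I\qquad\text{for all }x\in\mathbb R^D. \tag{2}
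$$

The certificate problem asks how close the decision boundary comes to $x^{(0)}$. Its primal and dual values are

$$
p^*_{cert}=\inf_{f(x)=0}q(x),\qquad d^*_{cert}=\sup_{-1/M\le\eta\le-1/m}\ \inf_x\big[q(x)+\eta f(x)\big].
$$

**Theorem 1.** *For $-1/M\le\eta\le-1/m$, the function $q+\eta f$ is convex. We have $d^*_{cert}\le p^*_{cert}$, with equality if, for some such $\eta$, this function has a minimizer $x^{(cert)}$ with $f(x^{(cert)})=0$.*

The attack problem asks for the smallest margin within a distance $\rho$ of $x^{(0)}$. Its primal and dual values are

$$
p^*_{attack}=\min_{\|x-x^{(0)}\|\le\rho}f(x),\qquad d^*_{attack}=\sup_{\eta\ge-m}\ \inf_x\big[f(x)+\eta\,(q(x)-\rho^2/2)\big].
$$

**Theorem 2.** *For $\eta\ge-m$, the function $f+\eta(q-\rho^2/2)$ is convex. We have $d^*_{attack}\le p^*_{attack}$, with equality if, for some such $\eta$, this function has a minimizer $x^{(attack)}$ with $\|x^{(attack)}-x^{(0)}\|=\rho$.*

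Appendices B.1 and B.2 contain the proofs. Neither uses the structure of the network, which enters only in establishing (2).

## 5. Curvature bounds by layerwise linearization

### 5.1 Partially linearized networks

In place of a formula for the Hessian, we use a sequence of networks that leads from $f$ to an affine function.

**Definition 1 (Partial linearization).** *Fix $x^{(0)}$. To linearize neuron $j$ of hidden layer $J$ is to replace its activation by the tangent line*

$$
u\mapsto\sigma(u_0)+\sigma'(u_0)(u-u_0),\qquad u_0=z^{(J)}_j(x^{(0)}),
$$

*where $u_0$ is computed in the original network. For $0\le I\le L-1$, let $f_I$ be output $i$ of the network in which all neurons of the hidden layers $I+1,\dots,L-1$ are linearized.*

Thus $f_{L-1}=f$, and $f_0$ is affine. In the network defining $f_I$, the part after the activations of layer $I$ is a composition of affine maps. Its linear part is

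$$
F^{(L,I)}=W^{(L)}\Lambda^{(L-1)}W^{(L-1)}\cdots\Lambda^{(I+1)}W^{(I+1)}, \tag{3}
$$

where $\Lambda^{(J)}$ is the diagonal matrix of the tangent slopes in layer $J$. For $I=L-1$, the product is just $W^{(L)}$.

### 5.2 The bound for two layers

With one hidden layer, the signs of the weights can be kept. Let $c_j$ be the weight with which hidden neuron $j$ enters $f$, and let $w_j^T$ be row $j$ of $W^{(1)}$.

**Theorem 3.** *Let $L=2$ and $h_L\le\sigma''\le h_U$. Define*

$$
N=\sum_j\min(c_jh_L,c_jh_U)\,w_jw_j^T,\qquad P=\sum_j\max(c_jh_L,c_jh_U)\,w_jw_j^T .
$$

*(a) For all $x$, we have $N\preccurlyeq\nabla^2f(x)\preccurlyeq P$.*

*(b) If $h_L\le0\le h_U$, then $N\preccurlyeq0\preccurlyeq P$.*

*(c) For all $x$, the eigenvalues of $\nabla^2f(x)$ lie in $[\lambda_{\min}(N),\lambda_{\max}(P)]$.*

See Appendix B.3 for the proof.

### 5.3 The bound for any depth

We now state the main theorem. Singla and Feizi define its constants by recursions, which we have written out as products.

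**Theorem 4.** *Suppose that $|\sigma'|\le g$ and $|\sigma''|\le h$ on $\mathbb R$. For $1\le I\le L-1$, let*

$$
r^{(I)}=g^{I-1}\,\|W^{(I)}\|\cdots\|W^{(1)}\|,\qquad S^{(L,I)}=g^{L-1-I}\,|W^{(L)}|\cdots|W^{(I+1)}| .
$$

*Then, for every $x\in\mathbb R^D$,*

$$
\big\|\nabla^2z^{(L)}_i(x)\big\|\ \le\ K:=h\sum_{I=1}^{L-1}\big(r^{(I)}\big)^2\max_jS^{(L,I)}_{i,j}.
$$

The proof, in Appendix B.4, shows that term $I$ of this sum pays for linearizing layer $I$. An input perturbation of length $\varepsilon$ reaches that layer with length at most $r^{(I)}\varepsilon$. Each neuron differs from its tangent line by at most $h/2$ times the square of its own perturbation, so the absolute errors sum to at most $\frac h2(r^{(I)}\varepsilon)^2$, whatever the width. The affine layers that follow multiply the error of neuron $j$ by a factor of size at most $S^{(L,I)}_{i,j}$.

Theorem 4 supplies (2) with $m=-K$ and $M=K$. If $K=0$, then $f$ is affine and any $m<0<M$ will do.

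## 6. Further results using the same argument

### 6.1 An input-dependent bound

The proof uses $S^{(L,I)}$ only to bound $|F^{(L,I)}|$. Row $i$ of $F^{(L,I)}$ is the gradient of $f$ with respect to $a^{(I)}$ at $x^{(0)}$, so one backward pass computes these rows for all layers. Keeping them gives the following statement, proved in Appendix B.5.

**Corollary 1.** *Suppose only that $\sigma$ is differentiable, $|\sigma'|\le g$, and $\sigma'$ is $h$-Lipschitz. Put*

$$
K(x^{(0)})=h\sum_{I=1}^{L-1}\big(r^{(I)}\big)^2\max_j\big|F^{(L,I)}_{i,j}\big|.
$$

*Then $K(x^{(0)})\le K$, and for every $x\in\mathbb R^D$,*

$$
\big|f(x)-f(x^{(0)})-\nabla f(x^{(0)})^T(x-x^{(0)})\big|\le\tfrac12K(x^{(0)})\,\|x-x^{(0)}\|^2 .
$$

Unlike $K$, this constant benefits from saturated neurons and from cancellation between weights. The hypothesis also admits activations such as the standard ELU, which is not twice differentiable.

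In particular, a margin $f$ is positive on the ball of radius $\rho$ about $x^{(0)}$ whenever

$$
f(x^{(0)})>\rho\,\|\nabla f(x^{(0)})\|+\tfrac12K(x^{(0)})\rho^2 .
$$

This is the quadratic certificate of Entesari et al. (2024) with a different constant. We caution that $K(x^{(0)})$ need not bound the Hessian away from $x^{(0)}$, so it cannot be substituted into (2).

### 6.2 Recovering the Hessian

The formula from which the original proof starts is a limiting case of our decomposition (Appendix B.6).

**Corollary 2 (Singla and Feizi, 2020, Lemma 1).** *Let $B^{(I)}$ be the Jacobian of $z^{(I)}$ at $x^{(0)}$. Then*

$$
\nabla^2f(x^{(0)})=\sum_{I=1}^{L-1}\big(B^{(I)}\big)^T\operatorname{diag}_j\!\Big(F^{(L,I)}_{i,j}\,\sigma''\big(z^{(I)}_j(x^{(0)})\big)\Big)B^{(I)} .
$$

## 7. Conclusion

We have proved the curvature bound of Singla and Feizi from a telescoping sum and Taylor's inequality in one variable. The proof explains each term of the bound as the cost of linearizing one layer, and it yields an input-dependent constant with no further work. How much that constant improves certificates for trained networks is an experimental question that we have not studied.

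# Appendix

## A. Further related work

**Explicit Hessians.** Sharifi and Fazlyab (2024) quote the closed form of Singla and Feizi and sharpen the estimates of its factors. Wei et al. (2026) establish the corresponding closed form for networks of Lipschitz-constrained layers and then take norms. Both arguments retain the step that we remove.

**Composition rules.** Srinivas et al. (2022) bound a normalized curvature in terms of the curvatures and Lipschitz constants of the layers. Entesari and Fazlyab (2026) propagate Lipschitz constants of the Hessian. In Euclidean norms, the rule of Entesari et al. (2024) reads

$$
\operatorname{Lip}\big((\phi\circ\psi)'\big)\le\operatorname{Lip}(\phi)\operatorname{Lip}(\psi')+\operatorname{Lip}(\phi')\operatorname{Lip}(\psi)^2,
$$

where a prime denotes the Jacobian. To see that applying it layer by layer does not prove Theorem 4, take $f(x)=\sum_{j=1}^n\tanh(\tanh x_j)$, with $g=1$ and $h=\max|\tanh''|$. Theorem 4 gives $2h$. Applied between the two hidden layers, the rule gives $(\sqrt n+1)h$, even with the exact values of all four Lipschitz constants. On other networks their method can give the smaller bound.

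**Replacement and linearization.** Changing one component at a time and paying a Taylor error for each change is Lindeberg's (1922) method. Fast-Lin and CROWN (Weng et al., 2018; Zhang et al., 2018) substitute linear bounds for the activations, working backward from the output. Summed over the layers, identity (4) below is the unrolled loop transformation of Fazlyab et al. (2023), in the neuronwise form of Sharifi and Fazlyab (2024), with the tangent slopes as parameters.

Weighting local errors by derivatives propagated backward along a reference trajectory is also the idea behind increment formulas in optimal control (Rozonoer, 1959). Li and Hao (2018) use an estimate of that kind for changes in the weights of a network. We claim none of these devices as new.

## B. Proofs

### B.1 Proof of Theorem 1

By (2), each eigenvalue of the Hessian of $q+\eta f$ has the form $1+\eta\lambda$ with $\lambda\in[m,M]$. For the stated $\eta$, this is nonnegative at $\lambda=m$ and at $\lambda=M$, and hence in between. So $q+\eta f$ is convex.

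On the set $\{f=0\}$, this function equals $q$, which gives $d^*_{cert}\le p^*_{cert}$. If a minimizer $x^{(cert)}$ lies in that set, then

$$
p^*_{cert}\le q(x^{(cert)})=\inf_x\,[q(x)+\eta f(x)]\le d^*_{cert}.
$$

This last step is the classical Lagrangian sufficiency argument (Everett, 1963). ∎

### B.2 Proof of Theorem 2

The Hessian of $f+\eta(q-\rho^2/2)$ is $\nabla^2f+\eta\mathbf I\succcurlyeq(m+\eta)\mathbf I\succcurlyeq0$, so the function is convex. Since $\eta>0$, it is at most $f$ on the ball, which gives $d^*_{attack}\le p^*_{attack}$. At a minimizer on the sphere it equals $f$, so $p^*_{attack}\le f(x^{(attack)})\le d^*_{attack}$. ∎

### B.3 Proof of Theorem 3

Up to a constant, $f(x+\varepsilon v)=\sum_jc_j\,\sigma\big(z^{(1)}_j(x)+\varepsilon w_j^Tv\big)$. Differentiating twice in $\varepsilon$ gives

$$
v^T\nabla^2f(x)\,v=\sum_jc_j\,\sigma''\big(z^{(1)}_j(x)\big)\,(w_j^Tv)^2 .
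$$

Each coefficient $c_j\sigma''$ lies between $c_jh_L$ and $c_jh_U$. This proves (a), and (c) follows. If $h_L\le0\le h_U$, then $0$ also lies between these two numbers, which proves (b). ∎

### B.4 Proof of Theorem 4

Fix $x^{(0)}$, and let $f_0,\dots,f_{L-1}=f$ be as in Definition 1. For $1\le I\le L-1$, the networks defining $f_I$ and $f_{I-1}$ differ only in the activations of layer $I$. Feed the same input $x$ to both.

**(a) Before layer $I$.** Both networks compute the original $z^{(I)}(x)$. Put $\delta^{(I)}=z^{(I)}(x)-z^{(I)}(x^{(0)})$. Since $\sigma$ is $g$-Lipschitz and Lipschitz constants multiply under composition,

$$
\|\delta^{(I)}\|\le r^{(I)}\|x-x^{(0)}\| .
$$

**(b) At layer $I$.** Neuron $j$ applies $\sigma$ in one network and its tangent line in the other. By Taylor's inequality, the difference $e^{(I)}_j$ of the two values satisfies

$$
|e^{(I)}_j|\le\tfrac h2\big(\delta^{(I)}_j\big)^2 .
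$$

**(c) After layer $I$.** Both networks apply the same affine map, whose linear part is the product $F^{(L,I)}$ in (3). Hence

$$
f_I(x)-f_{I-1}(x)=\sum_jF^{(L,I)}_{i,j}\,e^{(I)}_j . \tag{4}
$$

The tangent slopes have absolute value at most $g$, and $|AB|\le|A||B|$, so $|F^{(L,I)}|\le S^{(L,I)}$.

Now sum (4) over $I$. Using (b), and then (a) and (c), we get

$$
|f(x)-f_0(x)|\ \le\ \frac h2\sum_{I=1}^{L-1}\max_j\big|F^{(L,I)}_{i,j}\big|\;\|\delta^{(I)}\|^2\ \le\ \frac K2\,\|x-x^{(0)}\|^2 . \tag{5}
$$

Apply (5) at $x^{(0)}$ and at $x^{(0)}\pm\varepsilon v$, where $\|v\|=1$. Second differences of the affine function $f_0$ vanish, so

$$
\big|f(x^{(0)}+\varepsilon v)+f(x^{(0)}-\varepsilon v)-2f(x^{(0)})\big|\le K\varepsilon^2 .
$$

By (1), $|v^T\nabla^2f(x^{(0)})v|\le K$ for every unit vector $v$. The Hessian is symmetric, so its norm is at most $K$. Since $x^{(0)}$ was arbitrary, the theorem follows. ∎

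### B.5 Proof of Corollary 1

Step (b) above holds under the weaker hypothesis, because

$$
|\sigma(u_0+\delta)-\sigma(u_0)-\sigma'(u_0)\delta|=\Big|\int_0^\delta\big(\sigma'(u_0+s)-\sigma'(u_0)\big)\,ds\Big|\le\tfrac h2\delta^2 .
$$

Steps (a) and (c) are unchanged, and (c) gives $K(x^{(0)})\le K$. The first inequality of (5), together with (a), gives $|f(x)-f_0(x)|\le\frac12K(x^{(0)})\|x-x^{(0)}\|^2$. An affine function $f_0$ with this property is the first-order Taylor polynomial of $f$ at $x^{(0)}$. ∎

### B.6 Proof of Corollary 2

Identity (4) does not use the bounds $g$ and $h$. Take $x=x^{(0)}\pm\varepsilon v$ in it. Then $\delta^{(I)}=\pm\varepsilon B^{(I)}v+o(\varepsilon)$, so for either sign Taylor's formula gives

$$
e^{(I)}_j=\tfrac{\varepsilon^2}2\,\sigma''\big(z^{(I)}_j(x^{(0)})\big)\,\big(B^{(I)}v\big)_j^2+o(\varepsilon^2).
$$

Sum (4) over $I$ and over both signs. Since $f_0$ is affine and $f_0(x^{(0)})=f(x^{(0)})$, the left side is the second difference of $f$ at $x^{(0)}$. By (1),

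$$
v^T\nabla^2f(x^{(0)})\,v=\sum_{I=1}^{L-1}\sum_jF^{(L,I)}_{i,j}\,\sigma''\big(z^{(I)}_j(x^{(0)})\big)\,\big(B^{(I)}v\big)_j^2 .
$$

A symmetric matrix is determined by its quadratic form, so the formula follows. ∎
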